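\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,float}
\floatstyle{ruled}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{ass}{\bf Assumption}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{example}{\bf Example}[section]
\newcommand{\pf}{\medskip\noindent{\bf Proof: }}
\newcommand{\pfof}[1]{\medskip\noindent{\bf Proof of #1: }}
\newcommand{\epf}{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Exact Adaptive Regulation under Dynamic Uncertainty: Sharp Limits on Disturbance Robustness and Dwell Time}
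\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamic gain controllers, continuous or event-triggered, can drive a nonlinear plant to the origin although the gain of its unmeasured dynamics has no known bound. We determine when such exact regulation is compatible with robustness to bounded disturbances. The plants are strict-feedback systems of relative degree $n$ with positive control coefficients, time-varying uncertain parameters, and unmeasured dynamics that are input-to-state stable (ISS) and locally exponentially stable. If no bound is known, exact regulation is compatible with a bounded state and input if and only if $n=1$, with a bounded state if and only if $n\le2$, and never with a positive dwell time under disturbances. The negative statements hold for every causal controller. If local bounds on the measured dynamics are known and the possible ISS gains have envelope $\Gamma$, then for $n\ge2$ exact regulation is compatible with a bounded state and input if and only if $\Gamma(s)=\cO(s^{1-1/n})$ as $s\to0^+$. For every $n$ it is then compatible with a dwell time if and only if $\Gamma(s)=\cO(s)$. For a known stabilizable linear plant in feedback with an arbitrary ISS uncertainty, compatibility with a bounded state and input is equivalent to the classical condition for stable disturbance decoupling with feedforward. Each positive statement is realized by an event-triggered controller that uses no global information on the uncertain nonlinearities.
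\end{abstract}

\section{Introduction}

An event-triggered controller holds its output until a monitored condition calls for an update \cite{tabuada}. To be implementable it needs a dwell time, that is, a positive lower bound on the time between updates. Arbitrarily small disturbances destroy this bound for several common triggering laws \cite{borgers}. When bounds on the uncertainty are known, small-gain designs can handle disturbances and unmeasured dynamics \cite{liujiang1,liujiang2}.

Zhu and Chen \cite{zhuchen} developed a framework for sampled implementation that covers both robust and adaptive controllers. With known gains, they show that boundedness and a dwell time survive persistent disturbances \cite[Section III-C]{zhuchen}. For plants of relative degree one whose dynamic uncertainty has an unknown gain, they give an event-triggered dynamic gain controller for exact regulation in the absence of disturbances \cite[Section V-B]{zhuchen}. They point out that handling disturbances and uncertainties together is difficult, and their two results leave open whether a single controller can do both.

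The question is also meaningful without sampling. Adaptive backstepping removed the matching conditions from the regulation problem \cite{kkm}, and dynamic gains extend regulation to dynamic uncertainties of unknown size \cite{chenhuang}. However, adaptive laws may drift under small disturbances \cite{rohrs}. The usual remedies either assume a bound on the unknown quantities or give up convergence to zero \cite{ioannou,jiangpraly}. A recent and strong remedy is deadzone-adapted disturbance suppression, due to Karafyllis, Krstic and Aslanidis \cite{dads1,dads2,dads3,dads4}, which covers strict-feedback systems and unmeasured dynamics. It needs no bounds and keeps all states bounded, but its guarantee is practical regulation. In \cite{dads2,dads3}, convergence to zero is concluded when the limiting gain happens to dominate the unknown parameter. All this concerns particular designs, and does not say whether a different design could avoid the compromise.

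Some limitations valid for all controllers are known. Those in \cite{guo,zliu} concern the growth of nonlinearities in discrete time or at a fixed sampling period. In \cite{dads1}, certain unmatched systems are shown to admit no attenuation of the state to an assignable level. Here the controller may act continuously, and the demands under disturbances are only boundedness or a dwell time.

This paper makes three contributions. First, we settle the question for strict-feedback plants of relative degree $n$ with stable dynamic uncertainty and no known bounds (Theorem~\ref{thm:A}). Every causal controller that regulates this class loses its dwell time under an arbitrarily small sinusoid. Under an arbitrarily small square wave it produces an unbounded input if $n=2$, and an unbounded plant state if $n\ge3$. These failures occur on the simplest member of the class, a chain of integrators. One event-triggered controller attains the remaining cases. Second, given local bounds on the measured dynamics, we find exactly how much must be known about the gain of the uncertainty to restore robustness (Theorem~\ref{thm:B}). Only its envelope near the origin matters. The critical exponent is $1-1/n$ for boundedness, when $n\ge2$, and $1$ for a dwell time. Third, for any known stabilizable multivariable linear plant with an ISS uncertainty of unknown gain, we show that exact regulation with bounded state and input is equivalent to a geometric matching condition (Theorem~\ref{thm:C}). Thus a matching condition, which regulation alone does not need, becomes necessary when robustness is also required.

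Several tools are borrowed. Building an uncertainty that reproduces a recorded signal is the device of converse small-gain theorems \cite{shamma}. Our barrier feedback comes from funnel and prescribed performance control \cite{irs,br}. Funnels that shrink to zero appear in \cite{leetrenn,bir}, and an event-triggered funnel controller with a dwell time and a non-vanishing funnel is given in \cite{schaa}. The controller of Section~\ref{sec:known} also uses the uniting of local and global feedbacks \cite{teelkapoor}, zooming \cite{brockett}, homogeneous scaling \cite{levant} and a small-gain argument \cite{jtp}. As in \cite{zhuchen}, the sampling error is measured on the control signal.

Section~\ref{sec:pf} defines the plants, controllers and objectives. Sections~\ref{sec:unknown}, \ref{sec:known} and \ref{sec:match} prove the three theorems. Section~\ref{sec:ex} gives examples and Section~\ref{sec:con} concludes. Two standard lemmas are proved in the Appendix.

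\textbf{Notations.} $\|\cdot\|$ is the maximum norm or the matrix norm it induces, and $\|x_{[a,b]}\|$ is the essential supremum of $\|x(t)\|$ over $[a,b]$. Bounds on measurable signals hold almost everywhere. We write $\bar x_i=(x_1,\dots,x_i)$. The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning.

\section{Problem Formulation of Robust Exact Regulation}\label{sec:pf}

The plants have the form
\begin{equation}\label{eq:plant}
\dot z=q(z,x_1,d),\qquad
\dot x_i=f_i(z,\bar x_i,d)+b_i(z,\bar x_i,d)x_{i+1}+w_i,\quad i=1,\dots,n,
\end{equation}
with the convention $x_{n+1}=u$ throughout. The state $x\in\R^n$ is measured. The state $z$, of any finite dimension, is not. The uncertainty $d(t)$ is measurable with values in a compact set, and the disturbance $w(t)$ is measurable and bounded. The functions $q,f_i,b_i$ are locally Lipschitz, with $q(0,0,d)=0$, $f_i(0,0,d)=0$ and $b_i>0$.

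\begin{ass}\label{ass:z}
There are $\beta\in\mathcal{KL}$ and a gain $\gamma\in\mathcal K$ such that, for all $t\ge\tau$ and all inputs $x_1,d$,
\begin{equation}\label{eq:iss}
\|z(t)\|\le\max\{\beta(\|z(\tau)\|,t-\tau),\ \gamma(\|x_{1[\tau,t]}\|)\}.
\end{equation}
Moreover, there are $c,\ell>0$ such that, whenever $\|z(\tau)\|\le\ell$ and $\|x_{1[\tau,t]}\|\le\ell$,
\begin{equation}\label{eq:les}
\|z(t)\|\le ce^{-\ell(t-\tau)}\|z(\tau)\|+c\|x_{1[\tau,t]}\|.
\end{equation}
\end{ass}

This holds, for instance, if the $z$-subsystem has an ISS-Lyapunov function whose bounds and supply rates are quadratic near the origin. Let $\cP_n$ be the class of all plants \eqref{eq:plant} that satisfy Assumption~\ref{ass:z}.

For the negative results we use a very wide notion of controller. A \emph{controller} is any rule that declares which records $(x,u)$ on intervals $[0,T]$ are allowed, where $u$ is integrable and all records with $T=0$ are allowed. A \emph{closed-loop solution} is a solution of the plant whose record is allowed on each initial segment. The controller is \emph{admissible} for a class of plants if, for every plant in the class, every $d$ and every bounded $w$, each closed-loop solution on $[0,T]$, $T\ge0$, extends to $[0,\infty)$.

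Admissibility expresses causality and the absence of finite escape. It includes time-varying, hybrid, discontinuous and infinite-dimensional controllers, and does not require uniqueness of solutions. We will use it as follows: a closed-loop solution may be stopped at any time and continued with any bounded disturbance.

An admissible controller \emph{achieves} one of the following objectives on a class if the statement holds for all its plants, all $d$, all initial states and all closed-loop solutions.
\begin{enumerate}
\item[(R)] Exact regulation: if $w\equiv0$, then $(z(t),x(t))\to0$.
\item[(S)] Bounded state: if $w$ is bounded, so is $(z,x)$.
\item[(B)] Bounded state and input: if $w$ is bounded, so is $(z,x,u)$.
\item[(D)] Dwell time: if $w$ is bounded, then $u$ is piecewise constant and its jump times are separated by a positive constant.
\end{enumerate}
Objectives are \emph{compatible} on a class if one controller achieves all of them. The bounds and the dwell time may depend on the solution. Objective (R) asks for convergence, not for Lyapunov stability, and nothing is asked of the internal variables of the controller.

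\section{Regulation without a Known Bound}\label{sec:unknown}

\begin{theorem}\label{thm:A}
On the class $\cP_n$:
\begin{enumerate}
\item (R) and (B) are compatible if and only if $n=1$;
\item (R) and (S) are compatible if and only if $n\le2$;
\item (R) and (D) are not compatible for any $n$.
\end{enumerate}
\end{theorem}

The negative statements follow from Proposition~\ref{prop:neg}, and the positive ones from Proposition~\ref{prop:univ}.

\subsection{Limits of Causal Controllers}

The controller cannot distinguish a disturbance from the output of the unmeasured dynamics. If the gain of those dynamics is large, any persistent ripple in their input keeps them excited. An exact regulator is therefore obliged to suppress the ripple caused by every disturbance. We state this for a general linear system
\begin{equation}\label{eq:nom}
\dot x=Ax+Bu+Ew,\qquad y=Cx,
\end{equation}
and the family, with one unknown constant $\theta>0$,
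\begin{equation}\label{eq:fam}
\dot z=-z+\theta\|y\|^2,\qquad \dot x=Ax+Bu+E(dz+w),\qquad z\in\R,\quad\|d\|\le1 .
\end{equation}
For $d=0$ the $x$-part of \eqref{eq:fam} is \eqref{eq:nom}.

\begin{lemma}\label{lem:forced}
Suppose a controller achieves (R) on the family \eqref{eq:fam}. Then every closed-loop solution of \eqref{eq:nom} on $[0,\infty)$ with bounded $w$ satisfies
\[
\liminf_{t\to\infty}\int_{t-H}^{t}\|y(\tau)\|^2d\tau=0\qquad\text{for every }H>0.
\]
\end{lemma}

\pf Otherwise the integral is at least some $c>0$ for all $t\ge T$. Let $W>0$ bound $\|w\|$. Take $\theta=We^H/c$ and $z(0)=We^T$, and solve the $z$-equation along the given record. For $t\le T$ we have $z(t)\ge e^{-t}z(0)\ge W$, and for $t\ge T$ we have $z(t)\ge\theta e^{-H}c=W$. Hence $d=w/z$ satisfies $\|d\|\le1$. With this $d$, the same record is a closed-loop solution of \eqref{eq:fam} with zero disturbance. Since $z\ge W$, this contradicts (R). \epf

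We apply the lemma to the chain of integrators
\begin{equation}\label{eq:chain}
\dot x_1=x_2+w,\qquad \dot x_i=x_{i+1}\quad(2\le i\le n),\qquad y=x_1 .
\end{equation}
The corresponding family \eqref{eq:fam} lies in $\cP_n$, because $|z(t)|\le e^{\tau-t}|z(\tau)|+\theta\|x_{1[\tau,t]}\|^2$.

\begin{proposition}\label{prop:neg}
Suppose a controller achieves (R) on the family \eqref{eq:fam} built on \eqref{eq:chain}. For every $\delta>0$, all closed-loop solutions of \eqref{eq:chain} on $[0,\infty)$ have the following properties.
\begin{enumerate}
\item If $w=\delta\sgn(\sin t)$, then $x_2$ is not uniformly continuous. In particular, $x_3$ is unbounded if $n\ge2$.
\item If $w=\delta\cos t$ and $u$ is piecewise constant, then the number of jumps of $u$ in $[t,t+1]$ is unbounded in $t$.
\end{enumerate}
\end{proposition}

\pf 1) Suppose $x_2$ is uniformly continuous. Choose $h\in(0,\pi)$ such that $|x_2(t)-x_2(j\pi)|\le\delta/2$ for $|t-j\pi|\le h$ and all $j\ge1$. On one of the intervals $(j\pi-h,j\pi)$ and $(j\pi,j\pi+h)$ we have $w\,x_2(j\pi)\ge0$, and hence $\dot x_1\sgn w\ge\delta/2$. The integral of $x_1^2$ over that interval is at least $\delta^2h^3/48$. Every late window of length $3\pi$ contains such an interval, contrary to Lemma~\ref{lem:forced}.

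2) Suppose each unit interval contains at most $N$ jumps. Then it contains an open interval $(\tau,\tau+h)$, $h=1/(N+1)$, without jumps. There $x_1-\delta\sin t$ is a polynomial of degree at most $n$. The $L^2(\tau,\tau+h)$ distance from $\delta\sin t$ to these polynomials is a positive, continuous and periodic function of $\tau$. It is therefore bounded away from zero, again contrary to Lemma~\ref{lem:forced}. \epf

\begin{remark}
For $n=1$, part 1) shows that drift cannot be designed away. Consider a finite-dimensional law $\dot{\hat\theta}=F(\hat\theta,x)$, $u=\kappa(\hat\theta,x)$ with continuous $F$ and $\kappa$. If $(\hat\theta,x)$ is bounded, it is Lipschitz in time, and $u$ is uniformly continuous. So if the law achieves (R) on this family, $(\hat\theta,x)$ is unbounded under the square wave.
\end{remark}

\subsection{Event-triggered Control}

Our designs bring the plant, by scaling, into the form
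\begin{equation}\label{eq:scaled}
\dot\xi_i=\omega(t)\,\big(g_i(t)+b_i(t)\xi_{i+1}\big),\qquad i=1,\dots,n,
\end{equation}
with state $\xi=(\xi_1,\dots,\xi_n)$, input $\xi_{n+1}$, $b_i>0$ and $\inf\omega>0$. Let $\phi(s)=s/(1-s^2)$ on $(-1,1)$, and define
\[
e_1=\xi_1,\qquad e_{i+1}=\xi_{i+1}+\phi(e_i),\qquad \kappa(\xi)=-\phi(e_n)
\]
on the open set $\Omega=\{\xi:|e_i|<1,\ i\le n\}$. The normalized sampling error is $\varpi=e_{n+1}=\xi_{n+1}-\kappa(\xi)$. Since $|\phi(s)|\le2|s|$ for $|s|\le1/2$,
\begin{equation}\label{eq:start}
\|\xi\|\le2^{-n-1}\quad\Longrightarrow\quad|e_i|\le1/2,\quad i\le n.
\end{equation}
The next lemma is a version of the argument in \cite{br}.

\begin{lemma}\label{lem:barrier}
For each nondecreasing $\Phi:[0,\infty)\to[1,\infty)$ there are $C_0\ge1$ and a compact set $Q=\{\xi\in\Omega:|e_i|\le\bar e_i,\ i\le n\}$, with $1/2\le\bar e_i<1$, having the following property. Consider a solution of \eqref{eq:scaled} in $\Omega$ with $|\varpi|\le1$. Suppose that, for each $i$,
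\[
\max\{|g_i|,\,b_i,\,1/b_i\}\le\Phi(\|\bar\xi_i\|)\quad\text{whenever }\|\bar\xi_i\|\le C_0 .
\]
Then $\xi$ cannot leave $Q$, and it enters $Q$ if it is defined for all large $t$. While $\xi\in Q$, we have $|\xi_i|\le C_0$ for $i\le n+1$ and $|\frac{d}{dt}\kappa(\xi)|\le C_0\omega$.
\end{lemma}

Fix a positive nonincreasing $C^1$ function $\mu$ with $\mu(0)=1$, $\mu(t)\to0$ and $\dot\mu/\mu\to0$, such as $\mu=1/(1+t)$. Set
\[
\epsilon(t)=2^{n+1}(1+\|x(0)\|)\mu(t),\qquad \xi_i=x_i/\epsilon\quad(i\le n+1).
\]
With $t_0=0$, the controller is
\begin{equation}\label{eq:univ}
u(t)=\epsilon(t_k)\kappa(\xi(t_k)),\quad t\in[t_k,t_{k+1}),\qquad t_{k+1}=\inf\{t>t_k:|\varpi(t)|\ge1\}.
\end{equation}
It depends on the plant only through $n$.

\begin{proposition}\label{prop:univ}
Apply \eqref{eq:univ} to a plant in $\cP_n$ with bounded $w$.
\begin{enumerate}
\item The solution is global and free of Zeno behavior, and $(z,x_1)\to0$.
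\item $x_2$ is bounded. If $n\ge2$, then $x_3=\cO(\mu^{-2})$.
\item If $w=\cO(\mu)$, then $(z,x,u)=\cO(\mu)$ and $\inf_k(t_{k+1}-t_k)>0$.
\end{enumerate}
\end{proposition}

\pf 1) Consider the maximal solution with $\xi\in\Omega$. On it $|x_1|<\epsilon$, so $z$ is bounded by \eqref{eq:iss}. Equation \eqref{eq:scaled} holds with $\omega=1$ and
\[
g_i=(f_i+w_i)/\epsilon-(\dot\epsilon/\epsilon)\xi_i .
\]
On a bounded time interval $\epsilon$ is bounded away from zero, so Lemma~\ref{lem:barrier} applies with some $\Phi$. By \eqref{eq:start}, $\xi$ stays in $Q$. Between events,
\begin{equation}\label{eq:rate}
|\dot\varpi|=\Big|\frac{\dot\epsilon}{\epsilon}\xi_{n+1}+\frac{d}{dt}\kappa(\xi)\Big|\le C_0\big(1+\sup|\dot\mu/\mu|\big).
\end{equation}
Since $|\varpi|$ must grow from $0$ to $1$, events cannot accumulate, and the solution is global. Then $x_1\to0$, and \eqref{eq:iss} gives $z\to0$.

2) Put $\alpha_0=0$ and $\alpha_i=\epsilon\phi(e_i)$. Then $x_{i+1}=\epsilon e_{i+1}-\alpha_i$ and
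\[
\epsilon\dot e_i=\big[f_i+w_i+b_i\epsilon e_{i+1}-\dot\epsilon e_i\big]+\dot\alpha_{i-1}-b_i\alpha_i .
\]
For $i=1$ the bracket, $b_1$ and $1/b_1$ are bounded. So $|e_1|$ decreases whenever $|\alpha_1|$ exceeds a constant, and then $|\alpha_1|$ decreases too, as $\epsilon$ is nonincreasing. Hence $\alpha_1$, $x_2$ and $\epsilon\dot e_1$ are bounded. From $\phi'\le1+3\phi^2$ we get $\dot\alpha_1=\cO(\epsilon^{-2})$. For $i=2$ the bracket and $1/b_2$ are now bounded. Thus $|\alpha_2|$ decreases whenever it exceeds a constant multiple of the nondecreasing function $\epsilon^{-2}$, and $x_3=\cO(\epsilon^{-2})$.

3) Choose $T$ with $ce^{-\ell T}\le1/4$. For large $t$, \eqref{eq:les} applies and $\epsilon(t)\le2\epsilon(t+T)$. So $Z=\|z\|/\epsilon$ satisfies $Z(t+T)\le Z(t)/2+2c$ and is bounded. Since $f_i$ is locally Lipschitz and $f_i(0,0,d)=0$, the ratio $|f_i|/\epsilon$ is bounded by a function of $\|\bar\xi_i\|$ alone. The ratio $w/\epsilon$ is bounded by hypothesis. One $\Phi$ therefore serves on all of $[0,\infty)$, and the claim follows from Lemma~\ref{lem:barrier} and \eqref{eq:rate}. \epf

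Part 3) gives (R). Parts 1) and 2) give (B) for $n=1$ and (S) for $n\le2$. This completes the proof of Theorem~\ref{thm:A}.

\begin{remark}
Without disturbances, exact regulation with a bounded input and a dwell time is thus possible for every $n$. The obstruction is due to the disturbance alone. Also, $\mu$ may decay as slowly as desired. The divergence of $x_3$ in Proposition~\ref{prop:neg} is unavoidable, but it can be made arbitrarily slow.
\end{remark}

\section{Regulation with a Known Local Gain}\label{sec:known}

We now ask what prior information restores robustness. Fix $L\ge1$ and $r\in(0,1]$.

\begin{ass}\label{ass:loc}
Whenever $\|z\|\le r$ and $\|\bar x_i\|\le r$, we have $|f_i|\le L(\|z\|+\|\bar x_i\|)$ and $1/L\le b_i\le L$.
\end{ass}

Let $\cG$ be any nonempty set of class $\mathcal K$ functions, with envelope
\[
\Gamma(s)=\sup_{\gamma\in\cG}\gamma(s)\in[0,\infty].
\]
Let $\cP_n(\cG)$ consist of the plants that satisfy Assumption~\ref{ass:loc}, and Assumption~\ref{ass:z} with some $\gamma\in\cG$. The decay rate of $z$ and the nonlinearities away from the origin remain unknown.

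\begin{theorem}\label{thm:B}
On the class $\cP_n(\cG)$:
\begin{enumerate}
\item for $n\ge2$, (R) and (B) are compatible if and only if $\Gamma(s)=\cO(s^{1-1/n})$ as $s\to0^+$;
\item for $n\ge1$, (R) and (D) are compatible if and only if $\Gamma(s)=\cO(s)$ as $s\to0^+$. In that case (R), (B) and (D) are compatible.
\end{enumerate}
\end{theorem}

We treat both parts together, with $\nu=1/n$ in part 1) and $\nu=0$ in part 2). In both cases $\nu<1$, and the condition reads $\Gamma(s)=\cO(s^{1-\nu})$.

\subsection{Necessity}

Fix an index $m\in\{2,\dots,n+1\}$, and let $M\ge1$. If $m\le n$, call a solution of \eqref{eq:chain} \emph{$M$-tame} on an interval when $|x_{m+1}|\le M$ there. If $m=n+1$, call it $M$-tame when $u$ is piecewise constant there with jumps at least $1/M$ apart. A tame solution cannot cancel a fast sinusoid.

\begin{lemma}\label{lem:ripple}
Let $a,\omega>0$ and $H=2(n+2)\pi/\omega$ satisfy
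\begin{equation}\label{eq:freq}
H<1/M\qquad\text{and, if }m\le n,\qquad a\omega^{m-1}\ge2^{m+3}M .
\end{equation}
Suppose a solution of \eqref{eq:chain} is $M$-tame on an interval $I$ of length $H$, and $|w-a\cos\omega t|\le a/(4\pi)$ on $I$. Then $|x_1|\ge a/(4\omega)$ on a subset of $I$ of measure at least $H/(3n+6)$.
\end{lemma}

\pf Let $h=\pi/\omega$, and let $\Delta$ be the forward difference with step $h$. Write
\[
x_1=(a/\omega)\sin\omega t+X+W,\qquad \dot X=x_2,\qquad \dot W=w-a\cos\omega t .
\]
We work on a half $[\tau,\tau+(n+2)h]$ of $I$. If $m=n+1$, then $I$ contains at most one jump, and we choose a half with no jump in its interior. Let $t\in[\tau,\tau+h)$.

If $m=n+1$, then $X$ is a polynomial of degree at most $n$ and $\Delta^mX(t)=0$. If $m\le n$, then $X^{(m)}=x_{m+1}$, and \eqref{eq:freq} gives $|\Delta^mX(t)|\le Mh^m\le2^ma/(8\omega)$. In both cases $|\Delta^mW(t)|\le2^{m-1}ha/(4\pi)=2^ma/(8\omega)$, while $\Delta^m\sin\omega t=(-2)^m\sin\omega t$.

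The set of these $t$ with $|\sin\omega t|\ge1/2$ has measure $2h/3=H/(3n+6)$. On it $|\Delta^mx_1(t)|\ge2^ma/(4\omega)$, so $|x_1(t+jh)|\ge a/(4\omega)$ for some $j\in\{0,\dots,m\}$. The translates of $[\tau,\tau+h)$ by $jh$ are disjoint, which gives the claim. \epf

\begin{lemma}\label{lem:stage}
Suppose that, for all $M\ge1$ and $\delta>0$, every closed-loop solution of \eqref{eq:chain} on $[0,T]$ with bounded $w$ has a continuation that satisfies $|w|\le\delta$ on $[T,\infty)$ and is not $M$-tame there. Then for every $\delta>0$ there is a closed-loop solution with $|w|\le\delta$ and $w\to0$ that is not $M$-tame on $[0,\infty)$ for any $M$.
\end{lemma}

\pf Failure of tameness shows on a finite interval. At stage $j=1,2,\dots$, use the hypothesis with $M=j$ and with $\delta/j$. Stop after the failure has occurred and at least one time unit has passed. The concatenation of the stages is the required solution. \epf

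\pfof{necessity in Theorem~\ref{thm:B}} Take $m=n$ in part 1) and $m=n+1$ in part 2). Suppose that $\Gamma(s)\ne\cO(s^{1-\nu})$ and that a controller achieves (R). The chain \eqref{eq:chain}, together with $\dot z=-z$, belongs to $\cP_n(\cG)$. It suffices to verify the hypothesis of Lemma~\ref{lem:stage}, since its conclusion contradicts (B) or (D), respectively.

Let $M$, $\delta$ and a solution on $[0,T]$ be given. For every $J>0$ there are arbitrarily small $s\in(0,1)$, each with some $\gamma\in\cG$, such that
\[
\gamma(s)\ge45(n+2)\,a,\qquad\text{where }a=Js^{1-\nu}.
\]
Put $\omega=a/(8s)$. Then $\omega\ge J/8$, and $a\omega^{n-1}=8^{1-n}J^n$ when $\nu=1/n$. Fix $J$ so large that \eqref{eq:freq} holds for all such $s$. Then fix $s$ so small that $a\le\delta$.

Continue the solution with $w=a\cos\omega t$, and suppose it is $M$-tame on $[T,\infty)$. For $t\ge T+2$, the interval $[t-2,t]$ contains disjoint windows of length $H$ whose total length is at least $1$. By Lemma~\ref{lem:ripple}, $|x_1|\ge2s$ on a subset of $[t-2,t]$ of measure at least $1/(3n+6)$.

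Choose a smooth $\psi:\R\to[0,\gamma(s)/2]$ that vanishes on $[-s,s]$ and equals $\gamma(s)/2$ outside $(-2s,2s)$. Consider the plant
\[
\dot z=-z+\psi(x_1),\qquad\dot x_1=dz+x_2,\qquad\dot x_i=x_{i+1}\quad(i\ge2),\qquad|d|\le1 .
\]
Since $\psi(x_1)\le\gamma(|x_1|)/2$, it satisfies \eqref{eq:iss} with gain $\gamma$. It also satisfies \eqref{eq:les} and Assumption~\ref{ass:loc}, so it lies in $\cP_n(\cG)$. Along our record, with $z(0)>0$,
\[
z(t)\ge\frac{e^{-2}\gamma(s)}{6(n+2)}\ge a,\qquad t\ge T+2 .
\]
For $z(0)$ large we also have $z\ge|w|$ on $[0,T+2]$. With $d=w/z$, the record is an undisturbed closed-loop solution of this plant on which $z\not\to0$. This contradicts (R), so the continuation is not $M$-tame. \epf

\subsection{Event-triggered and Periodic Sampling Control}

Suppose now that $\Gamma(s)=\cO(s^{1-\nu})$. After increasing $L$ and decreasing $r$, we may assume
\begin{equation}\label{eq:gain}
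\gamma(s)\le Ls^{1-\nu},\qquad 0\le s\le r,\quad\gamma\in\cG .
\end{equation}
The controller has an outer mode, which uses the barrier feedback, and an inner mode, which uses the following linear feedback.

\begin{lemma}\label{lem:lin}
There are a row vector $K$ and constants $h\in(0,1]$, $c_0\ge1$, $c_1>0$, depending only on $n$ and $L$, with the following property. In \eqref{eq:scaled}, let $\omega$ be constant, $1/L\le b_i\le L$ and $|g_i|\le\eta$. Let $\xi_{n+1}=K\xi(t_k)$ on $[t_k,t_{k+1})$, where $t_{k+1}-t_k=h/\omega$. Then
\[
\|\xi(t)\|\le c_0\big(e^{-c_1\omega(t-t_0)}\|\xi(t_0)\|+\eta\big).
\]
\end{lemma}

Let $C_0$ be given by Lemma~\ref{lem:barrier} for $\Phi\equiv L$. Define, in this order,
\begin{gather*}
\eta=1/(4c_0),\qquad C_1=(2c_0)^n,\qquad C_2=\max\{C_0,\ 2c_0C_1,\ 2e^L(C_1+L\|K\|C_1+1)\},\\
C_3=2C_1C_2^n/\eta,\qquad\Lambda=2^{n(n+1)+1}C_1,\qquad\lambda=3C_3L^2\Lambda .
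\end{gather*}
With the weights $p_i=1-(i-1)\nu$, put
\[
N(x)=\max_{i\le n}\big(|x_i|/\lambda^{i-1}\big)^{1/p_i}.
\]
Choose $\rho>0$ so small that $L(\Lambda\rho)^{1-\nu}<r$ and that $N(x)\le\Lambda\rho$ implies $\|x\|\le r$. In particular $\Lambda\rho\le r\le1$.

For a scale $\epsilon>0$, let $\omega=\lambda\epsilon^{-\nu}$ and $\xi_i=x_i/(\epsilon\omega^{i-1})$ for $i\le n+1$. Then \eqref{eq:scaled} holds with
\begin{equation}\label{eq:g}
g_i=\frac{f_i+w_i}{\epsilon\omega^i}-\frac{p_i\dot\epsilon}{\epsilon\omega}\xi_i .
\end{equation}
We have $p_{n+1}\ge0$, and $1/n\le p_i\le1$ for $i\le n$. Hence $N(x)/\epsilon=\max_i|\xi_i|^{1/p_i}$ always lies between the two numbers $\|\xi\|$ and $\|\xi\|^n$. The controller is given in Algorithm~\ref{alg}, where a \emph{phase} is a maximal time interval spent in one mode.

\begin{algorithm}
At each event $t_k$, starting from $t_0=0$, do the following. Hold $u$ until the next event.
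\begin{enumerate}
\item \emph{Mode.} If $k=0$ or the previous mode was outer, use the inner mode if and only if $N(x)\le\rho$. If the previous mode was inner, keep it if and only if $N(x)\le C_1\rho$.
\item \emph{Outer mode.} In an outer phase that began at time $\tau$, the scale is
\[
\epsilon(t)=\max\{\rho/C_0^n,\ 2^{n(n+1)}N(x(\tau))e^{\tau-t}\}.
\]
Set $u=\epsilon\omega^n\kappa(\xi)$. The next event occurs as soon as $|\varpi|=1$ or $t-t_k=1$.
\item \emph{Inner mode.} Let $R=\max\{N(x),\rho e^{-t_k}\}$. If the phase has just begun, or if $R\notin[\epsilon/2,C_1\epsilon]$, \emph{reset} $\epsilon$ to $R$. The scale is constant between resets. Set $u=\epsilon\omega^nK\xi$. The next event occurs as soon as $t-t_k=h/\omega$ or $N(x)=2C_1\rho$.
\end{enumerate}
\caption{Two-mode Event-triggered Control}\label{alg}
\end{algorithm}

Sufficiency in Theorem~\ref{thm:B} follows from the next result, which also gives an asymptotic gain.

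\begin{proposition}\label{prop:two}
Apply Algorithm~\ref{alg} to a plant \eqref{eq:plant} that satisfies \eqref{eq:iss}, \eqref{eq:gain} and Assumption~\ref{ass:loc}, with bounded $w$.
\begin{enumerate}
\item The solution is global and free of Zeno behavior, and $(z,x,u)$ is bounded. If $\nu=0$, then $\inf_k(t_{k+1}-t_k)>0$.
\item If $\bar w:=\limsup\|w(t)\|\le\rho^{1-\nu}$, then $\limsup N(x(t))^{1-\nu}\le\bar w/2$. If in addition $\nu=0$, sampling is eventually periodic with period $h/\lambda$, which depends only on $n$ and $L$.
\end{enumerate}
\end{proposition}

\pf 1) Consider the maximal solution for which $\xi\in\Omega$ in outer phases. In the inner mode $N(x)\le2C_1\rho$. In the outer mode $|x_1|<\epsilon$, where
\[
\rho/C_0^n\le\epsilon\le\max\{2^{n(n+1)}N(x(0)),\Lambda\rho\},\qquad|\dot\epsilon|\le\epsilon .
\]
Thus $x_1$ is bounded, and so is $z$. By \eqref{eq:g}, one function $\Phi$ serves in Lemma~\ref{lem:barrier} for all outer phases. Each of them starts with $N(x)/\epsilon=2^{-n(n+1)}$, so \eqref{eq:start} applies. Hence in outer phases $\xi$ stays in a fixed compact subset of $\Omega$, and $x$, $u$ and $\dot\varpi$ are bounded. Outer sampling intervals therefore have a positive lower bound.

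Just after each inner event,
\begin{equation}\label{eq:inner}
\rho e^{-t_k}\le\epsilon\le C_1\rho,\qquad N(x)\le C_1\epsilon,\qquad\|\xi\|\le C_1,\qquad|u|\le\|K\|C_1\lambda^n\epsilon^{p_{n+1}} .
\end{equation}
So $x$, $u$ and $\dot x$ are bounded in both modes. The sets $\{N\le C_1\rho\}$ and $\{N=2C_1\rho\}$ are a positive distance apart, so inner intervals that end with $N(x)=2C_1\rho$ have a positive lower bound. The other inner intervals have length $h\epsilon^\nu/\lambda\ge h(\rho e^{-t_k})^\nu/\lambda$. This proves 1).

2) After a finite time $|x_1|\le\Lambda\rho$. Hence $\bar z:=\limsup\|z\|\le L(\Lambda\rho)^{1-\nu}<r$, and
\[
D:=C_3(L\bar z+\bar w)/\lambda\le\tfrac23\rho^{1-\nu}.
\]
Take any $\rho'\in(0,\rho]$ with $(\rho')^{1-\nu}>D$. We show that $N(x)\le\rho'$ eventually.

Put $\sigma=\rho'/(C_1C_2^n)$. By the definition of $C_3$, for all sufficiently large $t$,
\[
\|z\|\le r,\qquad L\|z\|+\|w\|\le\eta\lambda\sigma^{1-\nu}/2,\qquad\rho e^{-t}<\sigma/2 .
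\]
Call these times \emph{late}. For a constant scale $\epsilon\in[\sigma,1]$ we have $\omega\ge\lambda\ge1$ and $\epsilon\omega\ge\lambda\sigma^{1-\nu}$. So at late times Assumption~\ref{ass:loc} and \eqref{eq:g} give
\begin{equation}\label{eq:small}
\|\bar x_i\|\le r,\ \ \|\bar\xi_i\|\le C_2\quad\Longrightarrow\quad|g_i|\le\frac{LC_2}{\lambda}+\frac\eta2\le\eta,\quad\frac1L\le b_i\le L .
\end{equation}
Note that $\|x\|\le r$ throughout the inner mode. We use \eqref{eq:small} three times.

(a) \emph{Every outer phase ends.} Otherwise the scale is eventually $\rho/C_0^n\ge\sigma$. At this scale $\|\bar\xi_i\|\le C_0$ implies $\|\bar x_i\|\le r$, so Lemma~\ref{lem:barrier} applies with $\Phi\equiv L$. Eventually $\|\xi\|\le C_0$, so $N(x)\le\rho$, and the next event ends the phase.

(b) \emph{A late inner event with $\epsilon\ge\sigma$.} Consider the time until the next reset or the end of the phase. Lemma~\ref{lem:lin} applies while $\|\xi\|\le C_2$. It gives $\|\xi\|\le c_0C_1+1/4<C_2$, so it applies throughout. This time is finite, because otherwise $\|\xi\|<1/2$ and $R<\epsilon/2$ eventually. If the event was itself a reset, then $\|\xi\|\le1$ initially. In that case $\|\xi\|<2c_0$ and $N(x)<C_1\epsilon$ throughout, and the next reset in this phase gives a scale below $\epsilon/2$.

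(c) \emph{A late inner event with $\epsilon<\sigma$.} Use the coordinates $\xi$ and the frequency $\omega$ that belong to the scale $\sigma$. By \eqref{eq:inner}, $\|\xi(t_k)\|\le C_1$, $|\xi_{n+1}|\le\|K\|C_1$ and $\omega(t_{k+1}-t_k)\le1$. By \eqref{eq:small} and Gronwall's inequality, $\|\xi\|\le e^L(C_1+L\|K\|C_1+1)<C_2$ on $[t_k,t_{k+1}]$. So $N(x)\le C_2^n\sigma=\rho'/C_1$ there.

By (b) and (c), after a late reset to a value $\epsilon_1$ we have, for the rest of the phase,
\begin{equation}\label{eq:after}
\epsilon\le\max\{\epsilon_1,\rho'/C_1\},\qquad N(x)\le\max\{C_1\epsilon_1,\rho'\}.
\end{equation}
An inner phase that begins late has $\epsilon_1\le\rho$, so it never ends. Together with (a), this shows that the mode is eventually inner forever. By (b) the scale then falls below $\sigma$ at some late event. From there on, (c) and \eqref{eq:after} give $N(x)\le\rho'$.

Thus $S:=\limsup N(x)^{1-\nu}\le D$. Since $|x_1|\le N(x)$, \eqref{eq:iss} and \eqref{eq:gain} give $\bar z\le LS$. By the choice of $\lambda$, $S\le(S+\bar w)/3$, that is, $S\le\bar w/2$. For $\nu=0$, the sampling intervals of the final inner phase all have length $h/\lambda$. \epf

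\subsection{Plants with Constant Parameters}

The negative results above use a time-varying $d(t)$. The obstruction of Theorem~\ref{thm:A} also occurs for time-invariant polynomial plants, provided regulation is required after a temporary disturbance. Let $z\in\R^2$, let $\theta_1,\theta_2,\theta_3\ge0$ be unknown constants, and consider
\begin{equation}\label{eq:poly}
\dot z=\big(\theta_1x_1^2(1-z^{\mathsf T}z)-1\big)z+\theta_2\begin{pmatrix}-z_2\\z_1\end{pmatrix},\qquad
\dot x_1=\theta_3z_1+x_2+w,\qquad\dot x_i=x_{i+1}\quad(i\ge2).
\end{equation}
The function $V=z^{\mathsf T}z$ satisfies $\dot V\le-2V+\theta_1x_1^2/2$, so these plants lie in $\cP_n$.

\begin{proposition}\label{prop:poly}
Suppose an admissible controller for the family \eqref{eq:poly} gives $(z,x)\to0$ whenever $w$ is bounded and vanishes after a finite time. Let $\delta>0$. Then, for $\theta_3=0$, some closed-loop solution with $|w|\le\delta$ and $w\to0$ has no dwell time. If $n\ge2$, some solution with $|w|\le\delta$ and $w\to0$ has unbounded $x_3$.
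\end{proposition}

\pf We verify the hypothesis of Lemma~\ref{lem:stage}, with $m=n+1$ or $m=2$. Given $M$, $\delta$ and a solution of \eqref{eq:chain} on $[0,T]$, take $a=\delta$, and take $\omega$ so large that \eqref{eq:freq} holds and $H\le0.01$. Continue with $w=a\cos\omega t$. We may assume that the solution is $M$-tame on $[T,T+H]$, and we stop it at $T+H$. On each window to which Lemma~\ref{lem:ripple} applies, the integral of $x_1^2$ is at least $c:=(a/4\omega)^2H/(3n+6)$.

Choose $\theta_2=\omega$, $\theta_3=a$, $z(0)=(1,0)$, and $\theta_1$ with $e^{2T-2\theta_1c}\le0.01$. The record on $[0,T+H]$ is a closed-loop solution of this plant with disturbance $w-az_1$. Continue it with zero disturbance. Viewed as a solution of \eqref{eq:chain}, the continuation has $w=az_1$. Here
\[
z=(1+Y)^{-1/2}(\cos\omega t,\sin\omega t),\qquad\dot Y=2+(2-2\theta_1x_1^2)Y,\qquad Y(0)=0 .
\]
Thus $0\le Y(t)\le e^{2t}-1$, and $|w|\le\delta$ after $T$.

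Suppose the solution is $M$-tame on $[T,\infty)$. If Lemma~\ref{lem:ripple} applies on $[t,t+H]$ and $Y(t)\le e^{2T}$, then
\[
Y(t+H)\le e^{2H}\big(e^{-2\theta_1c}Y(t)+2H\big)\le0.05 .
\]
This holds for $t=T$. If $Y(t)\le0.05$ and $t\ge T+H$, then $Y\le0.1$ on $[t,t+H]$. There $|az_1-a\cos\omega t|\le a/20$, so Lemma~\ref{lem:ripple} applies again. By induction $Y\le0.1$ after $T+H$. Hence $z\not\to0$, contrary to the hypothesis. \epf

\section{The Matching Condition}\label{sec:match}

This section identifies the structural reason for the role of $n$ in Theorem~\ref{thm:A}. Let $A,B,C,E$ be known matrices of any compatible sizes, with $(A,B)$ stabilizable. Consider all plants
\begin{equation}\label{eq:lin}
\dot z=q(z,y,d),\qquad\dot x=Ax+Bu+E\big(f(z,y,d)+w\big),\qquad y=Cx,
\end{equation}
where $x$ is measured, $q$ and $f$ are locally Lipschitz and vanish at $(z,y)=0$, and \eqref{eq:iss} holds with $y$ in place of $x_1$. Nothing else is known about $q$ and $f$.

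Let $\cV$ be the largest controlled invariant subspace in $\ker C$. Let $\cV_g\subseteq\cV$ be the largest stabilizability subspace in $\ker C$. We use the following facts of geometric control \cite[Chapters 4 and 7]{tsh}.
\begin{enumerate}
\item[(G1)] $\cV$ is the set of initial states of $\dot x=Ax+Bu$ from which some input keeps $Cx\equiv0$. There is $F_0$ with $(A+BF_0)\cV\subseteq\cV$.
\item[(G2)] $\cV\cap\im B\subseteq\cV_g$. The map $A+BF_0$ leaves $\cV_g$ invariant, and the map it induces on $\cV/\cV_g$ has no eigenvalue with negative real part.
\item[(G3)] There is $F$ such that $A+BF$ is Hurwitz and leaves $\cV_g$ invariant.
\end{enumerate}

\begin{theorem}\label{thm:C}
Objectives (R) and (B) are compatible on the class \eqref{eq:lin} if and only if
\begin{equation}\label{eq:match}
\im E\subseteq\cV_g+\im B .
\end{equation}
Necessity already holds on the one-parameter family \eqref{eq:fam}. Under \eqref{eq:match}, both objectives are achieved by a Zeno-free event-triggered controller.
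\end{theorem}

Condition \eqref{eq:match} is the solvability condition for disturbance decoupling with stability and disturbance feedforward. When $\cV_g=0$ it is the matching condition $\im E\subseteq\im B$.

\pf \emph{Necessity.} Suppose a controller achieves (R) and (B) on \eqref{eq:fam}. We claim that there is $M$ with this property: for every $H$ and every $w_0$ on $[0,H]$ with $\|w_0\|\le1$, system \eqref{eq:nom} has an open-loop solution with disturbance $w_0$ such that
\begin{equation}\label{eq:dec}
x(0)=0,\qquad y\equiv0,\qquad\|(x,u)\|\le M .
\end{equation}
Suppose not. For each $M$ choose $H$ and $w_0$ for which there is no such solution. By weak-$*$ compactness of bounded sets of inputs, there is $c>0$ such that every solution with disturbance $w_0$, $x(0)=0$ and $\|(x,u)\|\le M$ satisfies $\int_0^H\|y\|^2\ge c$.

Given a closed-loop solution of \eqref{eq:nom} on $[0,T]$, continue it over $[T,T+H]$ in two ways, with $w=\pm w_0(t-T)$. Half the difference of the continuations is a solution that starts at zero and has disturbance $w_0(t-T)$. So either one continuation violates $\|(x,u)\|\le M$, or one has $\int_T^{T+H}\|y\|^2\ge c$. In the second case keep that continuation and repeat. By Lemma~\ref{lem:forced}, with windows of length $2H$, this cannot go on forever. The bound $M$ is therefore violated in finite time. Doing this for $M=1,2,\dots$, as in Lemma~\ref{lem:stage}, contradicts (B). This proves the claim.

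Letting $H\to\infty$ and taking weak-$*$ limits, we obtain \eqref{eq:dec} on $[0,\infty)$ for every $w$ with $\|w\|\le1$.

First take $w$ constant. Apply (G1) to the system with state $(x,w)$ and $\dot w=0$. It shows that a linear feedback keeps $y\equiv0$ from the initial state $(0,w)$. The resulting solution is smooth, and its derivative $(\dot x,\dot u)$ is an undisturbed solution with zero output. Hence $\dot x(0)=Bu(0)+Ew\in\cV$. We can therefore write $E=BG_0+E_0$ with $\im E_0\subseteq\cV$.

Now take any $w$ with $\|w\|\le1$ and a solution satisfying \eqref{eq:dec}. Let
\[
\dot\chi=(A+BF_0)\chi+E_0w,\qquad\chi(0)=0 ,
\]
so that $\chi\in\cV$. Then $\tilde x=x-\chi$ is an undisturbed solution from the origin with zero output, and it lies in $\cV$ by (G1). Consequently $\dot{\tilde x}-(A+BF_0)\tilde x\in\cV\cap\im B$, and (G2) gives $\tilde x\in\cV_g$.

Let $P:\cV\to\cV/\cV_g$ be the quotient map and $\bar A$ the induced map in (G2). Then $\zeta=P\chi=Px$ is bounded and solves $\dot\zeta=\bar A\zeta+PE_0w$, $\zeta(0)=0$. As this holds for every such $w$, the impulse response $e^{\bar At}PE_0$ is integrable. By (G2) this forces $PE_0=0$, which gives \eqref{eq:match}.

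\emph{Sufficiency.} By \eqref{eq:match} there is a matrix $G$ with $\im\big((I-BG)E\big)\subseteq\cV_g$. Take $F$ from (G3). As in integral sliding mode control \cite{utkin}, the controller computes
\[
v(t)=G\big(x(t)-x(0)\big)+\int_0^t\big(u-Fx-G(Ax+Bu)\big)d\tau .
\]
With $\chi=x-Bv$ we have
\[
\dot v=u+\big[GE(f+w)-Fx\big],\qquad\dot\chi=(A+BF)(\chi+Bv)+(I-BG)E(f+w).
\]
Generate each component $u_j$ from $v_j$ by the controller \eqref{eq:univ} with $n=1$.

On the maximal solution $\|v\|<4\mu$. The last term of $\dot\chi$ lies in $\cV_g$, which is invariant under $A+BF$ and contained in $\ker C$. It does not affect $y=C\chi+CBv$. So $y$ is the output of a stable linear system driven by $v$ alone, and is bounded. It follows in turn that $z$, $f$, $\chi$, $x$ and the bracket in $\dot v$ are bounded.

For $n=1$, the proof of parts 1) and 2) of Proposition~\ref{prop:univ} used only the boundedness of $f_1+w_1$, $b_1$ and $1/b_1$ to obtain a global, Zeno-free solution with bounded input. It applies to each $v_j$, and (B) follows. Finally $v\to0$, so $y\to0$, $z\to0$ and $f\to0$. If $w\equiv0$, then $\chi\to0$ and $x\to0$, which is (R). \epf

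\section{Examples}\label{sec:ex}

\begin{example}
The plants $\dot z=-z+\theta x^2$, $\dot x=dz+u$, $|d|\le1$, belong to the dynamic gain class of \cite[Section V-B]{zhuchen}. Indeed, $V=z^2$ gives $\dot V\le-z^2+\theta^2x^4$, a supply rate known up to a constant factor. By Proposition~\ref{prop:neg}, an admissible controller that regulates these plants has no dwell time when $d=0$ and $\delta\cos t$ is added to $\dot x$. So no choice of adaptation or triggering law extends the robustness result of \cite[Section III-C]{zhuchen} to this class while keeping exact regulation.
\end{example}

\begin{example}
Let $\cG=\{\min(\theta s,s^p):\theta>0\}$ with $0<p\le1$. Each gain is linear near the origin, but $\Gamma(s)=s^p$. By Theorems~\ref{thm:A} and \ref{thm:B}, (R) and (B) are compatible exactly when $p\ge1-1/n$. For $p=1/2$ this means $n\le2$, and for $p=2/3$ it means $n\le3$. Objectives (R) and (D) are compatible only for $p=1$.
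\end{example}

\begin{example}
In \eqref{eq:lin}, let $\dot x_1=x_2+f+w$, $\dot x_2=u$ and $y=kx_1+x_2$. Then $\cV=\ker C$, and the motion on $\cV$ is $\dot x_1=-kx_1$. Thus $\cV_g=\cV$ if $k>0$, and $\cV_g=0$ otherwise. By Theorem~\ref{thm:C}, (R) and (B) are compatible if and only if $k>0$. The answer depends both on where the uncertainty enters and on which signal drives it.
\end{example}

\section{Conclusion}\label{sec:con}

A controller that regulates exactly against a dynamic uncertainty of unknown gain must suppress every bounded disturbance in the same channel, arbitrarily well, on arbitrarily long time windows. For the strict-feedback class studied here, this costs the dwell time at every relative degree, boundedness of the input at relative degree two, and boundedness of the state from relative degree three on. Given local bounds on the measured dynamics, we found the exact local information on the gain that restores boundedness of state and input, and the exact information that restores a dwell time. For linear nominal plants we found the exact structural condition for boundedness. We have not determined the threshold on $\Gamma$ for boundedness of the state alone when $n\ge3$, and our positive results assume noise-free measurements.

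\appendix

\pfof{Lemma~\ref{lem:barrier}} We choose $\bar e_1,\dots,\bar e_n$ in turn. All constants depend only on $n$ and $\Phi$. Suppose $|e_j|\le\bar e_j$ for $j<i$. Since $|e_i|<1$ and $\xi_j=e_j-\phi(e_{j-1})$, with $e_0=0$, we have $\|\bar\xi_i\|\le a_i$ for a constant $a_i$. We will take $C_0\ge a_i$, so that the hypothesis applies to all indices up to $i$. The relation $\dot e_j=\dot\xi_j+\phi'(e_{j-1})\dot e_{j-1}$ then bounds $\dot e_j/\omega$ for $j<i$. Since $|e_{i+1}|\le1$,
\[
\dot e_i=\omega\big(G_i-b_i\phi(e_i)\big),\qquad G_i=g_i+b_ie_{i+1}+\phi'(e_{i-1})\dot e_{i-1}/\omega,\qquad|G_i|\le M_i ,
\]
for a constant $M_i$. Choose $\bar e_i\in[1/2,1)$ with $\phi(\bar e_i)\ge(M_i+1)\Phi(a_i)$. Then $\frac{d}{dt}|e_i|\le-\omega$ whenever $|e_i|\ge\bar e_i$. Induction on $i$ gives both the invariance of $Q$ and the entry into $Q$. On $Q$ the same formulas bound $\xi_1,\dots,\xi_{n+1}$ and $\phi'(e_n)\dot e_n/\omega$. Let $C_0\ge1$ exceed these bounds and all the $a_i$. \epf

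\pfof{Lemma~\ref{lem:lin}} Rescale time so that $\omega=1$. Put $y_1=\xi_1$, $y_{i+1}=\xi_{i+1}+k_iy_i$, $K\xi=-k_ny_n$ and $V=\frac12\sum_{i\le n}y_i^2$. For $g=0$ and the continuous feedback $\xi_{n+1}=K\xi$,
\[
\dot y_i=b_i(y_{i+1}-k_iy_i)+k_{i-1}\dot y_{i-1},\qquad k_0=0,\quad y_{n+1}=0 .
\]
Apart from the terms $-b_ik_iy_i^2$, each monomial $y_iy_j$ with $j\le i$ in $\dot V$ has a coefficient bounded in terms of $L,k_1,\dots,k_{i-1}$. Bound each cross term by $|cy_iy_j|\le y_j^2+c^2y_i^2$, $j<i$. We can then choose $k_1,\dots,k_n$ in turn so that $\dot V\le-2V$.

Below, $c$ denotes constants that depend only on $n$ and $L$. With sampling and $|g_i|\le\eta$,
\[
\dot V\le-V+c\|\xi(t)-\xi(t_k)\|^2+c\eta^2 .
\]
Gronwall's inequality gives $\|\xi(t)-\xi(t_k)\|\le ch(\|\xi(t_k)\|+\eta)$ for $h\le1$. For small $h$ this implies $\|\xi(t)-\xi(t_k)\|\le2ch(\|\xi(t)\|+\eta)$, and hence $\dot V\le-V/2+c\eta^2$. Integration gives the estimate. \epf

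\end{document}
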